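# WHEN NEWTON-GMRES CONVERGES FROM A BALL ABOUT A SINGULAR ROOT

Claude

*Autonomous unpublished manuscript*

Newton's method typically reaches a singular root only from a restricted set of initial iterates. We show that computing the steps inexactly with GMRES can remove this restriction, with no line search or safeguard. We work in Hilbert space, with forcing terms bounded away from zero and one. We assume that zero is a simple isolated eigenvalue of the derivative at the root, and that the remaining spectrum does not separate it from infinity.

At a simple fold, Newton-GMRES converges r-linearly from an entire ball if the forcing terms satisfy an explicit bound. The bound is 1 when the null space and range are orthogonal, and it exceeds 3/4 for the Chandrasekhar H-equation. In the orthogonal case, convergence from a ball persists up to multiplicity five. It holds at every finite multiplicity if the derivative is self-adjoint near the root. Examples show that the bound for folds cannot simply be dropped when orthogonality fails, and that five cannot be replaced by six.

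KEY WORDS: Newton-GMRES, singular nonlinear equation, forcing term, simple fold, domain of convergence

## 1 INTRODUCTION

Let $F$ map an open subset of a real Hilbert space $E$ into $E$, and let $F(x^*)=0$. We write $\tilde x=x-x^*$ and $A_*=F'(x^*)$. An inexact Newton method [8] moves from $x_n$ to $x_{n+1}=x_n+s_n$, where

$$\|F'(x_n)s_n+F(x_n)\|\le\eta_n\|F(x_n)\|. \tag{1}$$

If $A_*$ is nonsingular, any fixed forcing term $\eta_n=\eta<1$ gives convergence from a ball about $x^*$. This paper asks whether the same can be true at a singular root when the steps come from GMRES [19].

**Assumption 1.1.** *$A_*$ has a one dimensional null space $N$ and closed range $X$, with $E=N\oplus X$. Zero lies in the unbounded component of the resolvent set of $A_*|_X$.*

The second condition is automatic if $E$ is finite dimensional, if $I-A_*$ is compact, or if $A_*$ is self-adjoint. Let $\psi$ be a unit normal to $X$, let $\ell=\langle\psi,\cdot\rangle$, and choose $\phi\in N$ with $\ell(\phi)=1$. Set

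$$P_N=\ell(\cdot)\phi,\qquad P_X=I-P_N,\qquad \kappa=\|P_N\|=\|\phi\|.$$

Thus $\kappa\ge1$, with equality exactly when $N\perp X$. For smooth $F$ the implicit function theorem gives a curve $y(t)=x^*+t\phi+O(t^2)$ and a scalar function $g$ with

$$\ell(y(t)-x^*)=t,\qquad F(y(t))=g(t)\phi .$$

**Assumption 1.2.** *For some integer $\mu\ge2$, $F$ is $\mu$ times Lipschitz continuously differentiable near $x^*$, and $g(t)=bt^\mu+O(|t|^{\mu+1})$ with $b\ne0$.*

We call $\mu$ the multiplicity. A *simple fold* is a root with $\mu=2$. In that case $2b=\ell(F''(x^*)(\phi,\phi))$, and we define

$$q=\frac{1}{2b}F''(x^*)(\phi,\phi),\qquad \gamma=\|q\|\ge\ell(q)=1 .$$

At a simple fold the exact Newton iteration converges from a narrow cone

$$W(\rho,\theta)=\{x \mid 0<\|\tilde x\|<\rho,\ \|P_X\tilde x\|\le\theta\|P_N\tilde x\|\}$$

[18], [7], and from larger starlike sets [10]. At irregular singularities of higher multiplicity it can diverge or behave chaotically [11]. The closest predecessor of our work is the following result of Kelley and Xue [16, Theorem 2.4], which is valid in Banach space.

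**Theorem 1.1 (Kelley and Xue).** *At a simple fold there are $\rho,\theta,\eta,\bar M>0$ with the following property. If $x_0\in W(\rho,\theta)$, $\eta_n\le\eta$ for all $n$, and*

$$\eta_0\|P_X\tilde x_0\|\le\bar M\|P_N\tilde x_0\|\,\|\tilde x_0\|, \tag{2}$$

*then every sequence satisfying (1) stays in $W(\rho,\theta)$ and converges q-linearly to $x^*$.*

They observed that their Newton-GMRES computations on the H-equation, including one with $\eta_n=1/4$, succeeded although (2) was never imposed. That observation prompted this paper.

Later theory for perturbed Newton methods [13], and for their Anderson acceleration [6], also works in starlike domains. It requires the null space component of the linear residual to be of higher order, which a fixed forcing term does not ensure. A different family of Krylov-type iterations is studied at singular roots in [20]. Outer inverse methods [4] converge from a ball, but they change the step and in general solve only a projected equation.

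No argument based on (1) alone can produce a ball. For $F(t,z)=(t^2+z^2,z)$, the exact Newton step satisfies (1) and gives $t_+=t/2+z^2/(2t)$. This is unbounded in every neighborhood of the root. We must therefore use properties of the linear solver. The iteration we study is the standard one [1], in exact arithmetic.

**Algorithm 1.1.** Given $x_n$ and $\eta_n$, set $f=F(x_n)$ and $A=F'(x_n)$. If $f=0$, set $x_{n+1}=x_n$. Otherwise:

1. Find the least $k$ for which some $s\in\mathcal K_k=\operatorname{span}\{f,Af,\dots,A^{k-1}f\}$ satisfies $\|f+As\|\le\eta_n\|f\|$.
2. Let $s$ minimize $\|f+As\|$ over $\mathcal K_k$, and set $x_{n+1}=x_n+s$.

Let Assumptions 1.1 and 1.2 hold, and let $0<\eta_-\le\eta_n\le\eta<1$. We prove the following.

- At a simple fold, Algorithm 1.1 converges r-linearly from a ball about $x^*$ if
$$\eta\,\gamma\,(\kappa-1)^2<\max\Big\{3\kappa(1-\eta),\ \tfrac1{10}\sqrt{\kappa^2-\eta^2}\Big\} \tag{3}$$
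(Theorem 2.5). Every fold satisfies (3) for small $\eta$. It holds for all $\eta<1$ if $\gamma(\kappa-1)^{3/2}\le1/10$, and in particular if $N\perp X$.
- The algorithm converges from a ball for every $\eta<1$ if $N\perp X$ and $\mu\le5$. The same holds for any $\mu$ if $F'(x)$ is self-adjoint near $x^*$ (Theorem 2.6).
- As a condition on $\kappa,\gamma,\eta$, inequality (3) is sharp to within a factor $10(\kappa+3)^2$, uniformly in $\eta$ (Theorem 3.2). The bound $\mu\le5$ is sharp (Theorem 3.3).

The ball may contain points at which the Newton step does not exist. Its radius depends on $\eta_-$ and $\eta$.

Two related ideas come from other settings. Brown and Walker [2] identified $N\cap X=\{0\}$ and $N\perp X$ as the conditions that govern GMRES on consistent and inconsistent singular *linear* systems, respectively. Early termination of a Krylov method serves as regularization in Hanke's work on ill-posed problems [12].

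We prove the convergence theorems in § 2. In § 3 we apply them to the H-equation and construct the counterexamples.

## 2 CONVERGENCE RESULTS

Throughout this section Assumptions 1.1 and 1.2 hold and $0<\eta_-\le\eta<1$ are fixed. We consider one step $x_+=x+s$ from a point $x\neq x^*$, with forcing term in $[\eta_-,\eta]$, and write

$$f=F(x),\qquad A=F'(x),\qquad r=f+As .$$

Order symbols refer to $x\to x^*$ and are uniform in the forcing term. The letter $K$ denotes constants with the same uniformity.

### 2.1 The Structural Lemmas

Suppose the inner iteration terminates at step $k$. The vectors $Af,\dots,A^kf$ are independent, since otherwise $A\mathcal K_k=A\mathcal K_{k-1}$ and it would have stopped earlier. Hence $s$ is unique, even if $A$ is singular. If $\Pi$ is the orthogonal projection onto $Y=A\mathcal K_k$, then

$$r=(I-\Pi)f,\qquad r\perp f-r,\qquad \|As\|\le\|f\|.$$

A *residual polynomial* is a real polynomial $p$ with $p(0)=1$. By Assumption 1.1 and Runge's theorem, $(A_*|_X)^{-1}$ is a norm limit of polynomials in $A_*|_X$. Consequently there are residual polynomials for which $\|p(A_*)P_X\|$ is arbitrarily small.

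The first lemma shows that the step is short when $f$ is nearly in $X$, however close to singular $A$ may be. This is where we use $\eta_->0$.

**Lemma 2.1.** *There are $\epsilon_0,K>0$ such that if $x$ is near $x^*$ and $|\ell(f)|\le\epsilon_0\|f\|$, then the inner iteration terminates and $\|s\|\le K\|f\|$.*

*Proof.* We treat $f$ as an arbitrary unit vector. Choose a residual polynomial $p$ with $\|p(A_*)P_X\|\le\eta_-/2$. Since $p(A_*)f=\ell(f)\phi+p(A_*)P_Xf$, we have $\|p(A)f\|\le\eta_-$ when $\epsilon_0$ and $\|\tilde x\|$ are small. So the inner iteration terminates with $k\le\deg p$.

If the bound on $s$ were false, there would be $A_j\to A_*$ and unit vectors $f_j$ with $\ell(f_j)\to0$ whose steps satisfy $\|s_j\|\to\infty$. We may assume that they share one value of $k$. Write $s_j=\pi_j(A_j)f_j$ with $\deg\pi_j\le k-1$. The norms of the coefficient vectors of the $\pi_j$ tend to infinity. After division by these norms, a subsequence converges to a polynomial $\pi\ne0$. Because $\|A_js_j\|\le1$,

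$$A_*\pi(A_*)f_j\to0 .$$

Up to a nonzero constant, $\zeta\pi(\zeta)=\zeta^i\hat p(\zeta)$ for a residual polynomial $\hat p$ of degree at most $k-1$. As $A_*$ is invertible on $X$, we get $\hat p(A_*)P_Xf_j\to0$. Also $\hat p(A_*)P_Nf_j=P_Nf_j\to0$. Hence $\hat p(A_j)f_j\to0$, and for large $j$ the tolerance was already met at step $k-1$. This is a contradiction. □

Fix this $\epsilon_0$. It remains to study the set

$$T=\{x \mid |\ell(F(x))|>\epsilon_0\|F(x)\|\}.$$

Put $t=\ell(\tilde x)$ and $z=x-y(t)\in X$. Then $f=g(t)\phi+A_*z+O(\|\tilde x\|\|z\|)$. Therefore, for all $x$ near $x^*$,

$$\|f\|\asymp|t|^\mu+\|z\|,\qquad \ell(f)=g(t)+o(\|f\|),\qquad \|\tilde x\|\le K(|t|+\|f\|). \tag{4}$$

By perturbation theory for a simple isolated eigenvalue [14], $A$ has a simple real eigenvalue $\lambda$ near zero, with rank one spectral projection $P=P_N+O(\|\tilde x\|)$. When $\lambda\ne0$,

$$A^{-1}=\lambda^{-1}P+B,\qquad\|B\|\le K. \tag{5}$$

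Fix a residual polynomial $p_0$ with $\|p_0(A)(I-P)\|\le1/2$ for all $x$ near $x^*$.

**Lemma 2.2.** *For $x\in T$ near $x^*$,*

$$\|f\|\asymp|t|^\mu,\quad\|\tilde x\|\asymp|t|,\quad Pf=bt^\mu(\phi+o(1)),\quad\lambda=\mu bt^{\mu-1}(1+o(1))\neq0 .$$

*The inner iteration terminates. The number $a$ defined by $Pr=aPf$ is bounded, and*

$$s=\frac{a-1}{\mu}\,t\,(\phi+o(1))+O(|t|^\mu). \tag{6}$$

*Proof.* In $T$, (4) gives $\ell(f)=g(t)(1+o(1))$, $\|f\|\asymp|t|^\mu$ and $z=O(|t|^\mu)$. The first three assertions follow.

Differentiating $F(y(t))=g(t)\phi$ gives $Ay'(t)=g'(t)\phi+O(|t|^\mu)$. Apply $P$ and use $Py'(t)\to\phi$ and $P\phi\to\phi$ to obtain the formula for $\lambda$.

The inner iteration terminates because $(I-A/\lambda)p_0(A)^jf\to0$ as $j\to\infty$. Boundedness of $a$ follows from $\|r\|\le\|f\|\le K\|Pf\|$. Finally, (5) gives $s=\lambda^{-1}(a-1)Pf+B(r-f)$, which is (6). □

Thus every step near $x^*$ is defined, and $x_+\to x^*$ as $x\to x^*$.

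The value $a=0$ corresponds to Newton's step along $N$, and $a=1$ to almost no motion along $N$. The next lemma says that unless $a$ is close to 1, the residual is close to the sphere with diameter $[0,Pf]$. Its proof uses the known description of the GMRES polynomial by harmonic Ritz values [9], which we rederive.

**Lemma 2.3.** *For $x\in T$ near $x^*$, let $\varepsilon=|\lambda|\log(1/|\lambda|)$ and $r^\circ=(I-\Pi)Pf$. Then*

$$|1-a|\,\|r-r^\circ\|\le K\varepsilon\|f\| \tag{7}$$

*and*

$$|a-\tfrac12|\le\tfrac12\|P\|+K\varepsilon. \tag{8}$$

*Proof.* Scale so that $\|f\|=1$. Write $u=Pf$ and $P=\ell_x(\cdot)u$. The functionals $\ell_x$ are uniformly bounded, $\ell_x(f)=\ell_x(u)=1$, and $a=\ell_x(r)$. Set $a^\circ=\ell_x(r^\circ)$.

Since $r^\circ\perp u-r^\circ$, we have $\|r^\circ-u/2\|=\|u\|/2$. Applying $P$ gives $|a^\circ-\frac12|\le\frac12\|P\|$. So it suffices to prove (7) and $a=a^\circ+O(\varepsilon)$. Let $j=\lceil\log_2(1/|\lambda|)\rceil$.

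Suppose first that $k\ge j\deg p_0$. Then $f-p_0(A)^jf\in Y$, so

$$r=(I-\Pi)p_0(A)^jf=p_0(\lambda)^jr^\circ+O(2^{-j})=r^\circ+O(\varepsilon).$$

Both claims follow.

Now suppose that $k<j\deg p_0$, so that $k|\lambda|=O(\varepsilon)$. Write $r=p(A)f$ with $p(\zeta)=1+\sum_{i=1}^kp_i\zeta^i$, and let $G=\Pi A^{-1}|_Y$. In the basis $v_i=A^if$, $1\le i\le k$,

$$Gv_i=v_{i-1}\quad(i\ge2),\qquad Gv_1=f-r=-\sum_i p_iv_i .$$

So $G$ has a companion matrix, and $p(\zeta)=\det(I-\zeta G)$.

By (5), $\lambda G=\ell_x(\cdot)\Pi u+\lambda G_0$ with $\|G_0\|\le K$. The formula for the determinant of a rank one update yields

$$a=p(\lambda)=\det(I-\lambda G_0)\Big[1-\ell_x\big((I-\lambda G_0)^{-1}\Pi u\big)\Big]=a^\circ+O(\varepsilon).$$

Taking traces, we also have

$$\lambda\operatorname{tr}G=\ell_x(\Pi u)+O(k|\lambda|)=1-a+O(\varepsilon).$$

Now $s\in p_1f+Y$ and $p_1=-\operatorname{tr}G$. Therefore

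$$(I-\Pi)\lambda s=(a-1)r+O(\varepsilon).$$

On the other hand, (5) gives $\lambda s=(a-1)u+O(|\lambda|)$, so

$$(I-\Pi)\lambda s=(a-1)r^\circ+O(|\lambda|).$$

Subtracting proves (7). □

### 2.2 Linear Convergence at Simple Folds

In this subsection $\mu=2$ and (3) holds. Choose $M>\kappa$ so close to $\kappa$ that (3) holds with $M$ in place of $\kappa$.

The norm of $F$ need not decrease at each step, so we measure progress differently. Define

$$c=\frac{4M}{(1+M)^2},\qquad V(f)=\max\Big\{c|\ell(f)|,\ \min\{\eta\|f\|,\,M|\ell(f)|\}\Big\}.$$

The function $V$ is Lipschitz continuous, absolutely homogeneous, and nondecreasing in each of $|\ell(f)|$ and $\|f\|$. We first analyze the limiting form of a step whose residual lies on the sphere.

**Lemma 2.4.** *Let $f,r\in E$ satisfy*

$$\ell(f)=1,\qquad r\perp f-r,\qquad r\perp\phi-r,\qquad\|r\|\le\eta\|f\|.$$

*Put $a=\ell(r)$, $d=(1-a)^2/4$ and $f_+=r+dq$. Then $V(f_+)<V(f)$.*

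*Proof.* From $\|r-\phi/2\|=\kappa/2$ we get $|a|\le\|r\|<M$ and $a\ge(1-M)/2$.

If $\eta\|f\|>M$, replace $f$ by a point of norm $M/\eta$ on the segment from $\phi$ to $f$. This preserves the hypotheses and the value $V(f)$. We may therefore assume that $w=V(f)=\max\{c,\eta\|f\|\}$. Then

$$\max\{c,\|r\|\}\le w\le M .$$

Let $\ell_+=\ell(f_+)=(1+a)^2/4$. If $|a|<1$, then $c\ell_+<c\le w$. If $1\le|a|<M$, then $c\ell_+<|a|\le w$, because $(1+\xi)^2/(4\xi)$ increases for $\xi\ge1$. So we are done if $M\ell_+<w$. From now on we assume $M\ell_+\ge w$ and prove that $\eta\|f_+\|<w$.

We claim that

$$d\le\frac{(M-1)^2}{3M}\,w. \tag{9}$$

There are three cases.

- If $a\ge1$, then $d/w\le(a-1)^2/(4a)\le(M-1)^2/(4M)$.
- If $-1\le a<1$, then $(1+a)/2\ge\sqrt{w/M}$. Hence
$$\sqrt{d/w}\le c^{-1/2}-M^{-1/2}=\frac{M-1}{2\sqrt M}.$$
- If $a<-1$, then $|a|\le(M-1)/2$ and $M(|a|-1)^2\ge4|a|$. These inequalities force $M>11/2$, and then
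$$\frac dw\le\frac{(1+|a|)^2}{4|a|}\le\frac{(M+1)^2}{8(M-1)}\le\frac{(M-1)^2}{3M}.$$

If $\eta\gamma(M-1)^2<3M(1-\eta)$, then (9) gives $\eta\|f_+\|\le\eta w+\eta\gamma d<w$, as required.

Otherwise, with $Z=\sqrt{M^2/\eta^2-1}$, condition (3) gives

$$3M(1-\eta)\le\eta\gamma(M-1)^2<\eta Z/10<M/10. \tag{10}$$

Hence $\eta>29/30$ and, since $\gamma\ge1$, $M<7/5$. In particular $a>-1$, and $M\ell_+\ge c$ implies $a\ge a_0=(3-M)/(1+M)>0$. Set

$$\tau^2=M^2-1,\quad v=r-a\psi,\quad S=\|v\|/\|r\|,\quad h^2=w^2/\eta^2-\|r\|^2 .$$

Since $1-a_0^2=8(M-1)/(1+M)^2\le\tau^2$, we have

$$\|v\|^2\le2\tau^2\le 2Z^2,\qquad S^2\le2\tau^2/M^2 .$$

Moreover $h^2\ge w^2(\eta^{-2}-1)>0$, and $h^2\ge\|f\|^2-\|r\|^2=\|f-r\|^2$. The component of $\psi$ orthogonal to $r$ has norm $S$. So $|1-a|=|\langle\psi,f-r\rangle|\le Sh$, that is, $d\le S^2h^2/4$.

We combine this with (9) and with $Z^2=\tau^2+M^2(\eta^{-2}-1)\le\tau^2+M^2h^2/w^2$ to obtain

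$$dZ^2\le(M-1)^2h^2\left[\frac{(M+1)^2}{2M^2}+\frac{(M+1)^2}{12}\right]\le\frac52(M-1)^2h^2 .$$

By (10), $d\gamma Z\le h^2/4$. By (9) and (10), $d\gamma\le Z/30$. Finally,

$$aS^2=\|r\|S^2\sqrt{1-S^2}\le\frac75\cdot\frac{2}{3\sqrt3}<0.54 .$$

Therefore

$$\|f_+\|^2-\|r\|^2\le2da+2d\gamma\|v\|+d^2\gamma^2\le\Big(0.27+\frac1{\sqrt2}+\frac1{120}\Big)h^2<h^2 .$$

This says that $\eta\|f_+\|<w$. □

**Theorem 2.5.** *Let Assumptions 1.1 and 1.2 hold with $\mu=2$. Let $0<\eta_-\le\eta<1$, and let (3) hold. Then there are $\rho,K>0$ and $\beta\in(0,1)$ such that if $\|\tilde x_0\|<\rho$ and $\eta_n\in[\eta_-,\eta]$ for all $n$, then Algorithm 1.1 is well defined and*

$$\|\tilde x_n\|^2\le K\|F(x_n)\|\le K^2\beta^n\|F(x_0)\|\qquad(n\ge0).$$

*Proof.* We begin by making Lemma 2.4 uniform. An orthogonal transformation that fixes $\psi,\phi,q$ carries any pair $f,r$ into one fixed subspace of dimension at most five. By compactness, there are $\sigma<1$ and $\epsilon_1>0$ such that

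$$V(f_+)\le\sigma V(f) \tag{11}$$

whenever $\|f\|\le1/\epsilon_0$ and the hypotheses of that lemma hold, with $r\perp\phi-r$ relaxed to $|\langle r,\phi-r\rangle|\le\epsilon_1$.

Now consider an actual step. For $x\in T$, Taylor's theorem and Lemma 2.2 give

$$F(x_+)=r+\frac{(1-a)^2}{4}\,\ell(f)\,q+o(\|f\|),\qquad \ell(r)=a\,\ell(f)+o(\|f\|). \tag{12}$$

Let $U(f)=V(f)+\nu\|f\|$, with $\nu>0$ to be chosen. Then $U(f)\asymp\|f\|$. We distinguish two cases.

*Case 1: $x\in T$ and $|1-a|>\sqrt\varepsilon$.* By (7), $r=r^\circ+o(\|f\|)$. We also have $r^\circ\perp Pf-r^\circ$ and $Pf/\ell(f)\to\phi$. So (11) applies to the pair $f/\ell(f)$, $r/\ell(f)$ when $x$ is near $x^*$. With (12), it gives

$$V(F(x_+))\le\sigma V(f)+o(\|f\|).$$

Since $V(f)\ge c\epsilon_0\|f\|$, (12) also gives $\|F(x_+)\|\le K_1V(f)$ for some constant $K_1$. We take $\nu=(1-\sigma)/(2K_1)$ and obtain

$$U(F(x_+))\le\frac{1+\sigma}{2}\,U(f)+o(\|f\|).$$

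*Case 2: either $x\notin T$, or $x\in T$ and $|1-a|\le\sqrt\varepsilon$.* Here

$$F(x_+)=r+o(\|f\|),\qquad\ell(r)=\ell(f)+o(\|f\|).$$

In $T$ this follows from (12). Outside $T$ it follows from Lemma 2.1 and the identity $\ell(r-f)=\ell((A-A_*)s)$. Since $\|r\|\le\eta\|f\|$, monotonicity of $V$ gives

$$U(F(x_+))\le U(f)-\nu(1-\eta)\|f\|+o(\|f\|).$$

Thus there are $\beta<1$ and a ball about $x^*$ on which $U(F(x_+))\le\beta U(F(x))$. Take this ball so small that $x$ and $x_+$ both lie in the region where (4) holds. In that region $\|\tilde x\|^2\le K\|F(x)\|$. If $\rho$ is small, induction shows that all iterates stay in the ball, and the estimates follow. □

### 2.3 Roots of Higher Multiplicity

If $\mu>2$, a single step can increase $\|F\|$ by an unbounded factor. However, when $P$ is nearly orthogonal, (8) prevents any substantial motion away from $x^*$ along $N$. This is enough for convergence.

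**Theorem 2.6.** *Let Assumptions 1.1 and 1.2 hold. Suppose that either*

*(i) $N\perp X$ and $\mu\le5$, or*

*(ii) $F'(x)$ is self-adjoint for all $x$ near $x^*$.*

*Let $0<\eta_-\le\eta<1$ be arbitrary. Then there are $\rho,K>0$ such that if $\|\tilde x_0\|<\rho$ and $\eta_n\in[\eta_-,\eta]$ for all $n$, then Algorithm 1.1 is well defined and $x_n\to x^*$. The convergence is r-linear if $\mu=2$. If $\mu\ge3$, then*

$$\|\tilde x_n\|\le Kn^{-2/(\mu-2)}\qquad(n\ge1).$$

*Proof.* In both cases $\phi=\psi$. The norm of a rank one projection is the secant of the angle between its range and the normal to its kernel. For $P$ this angle is $O(\|\tilde x\|)$ in case (i), and zero in case (ii). So for $x\in T$ we have $\|P\|=1+O(t^2)$ in case (i), and $\|P\|=1$ in case (ii).

In either case $\|P\|=1+o(|t|^{\mu/2-1})$. This is the only use of $\mu\le5$. Since also $\varepsilon=o(|t|^{\mu/2-1})$, (8) gives

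$$-o(1)\le a\le1+o(|t|^{\mu/2-1}).$$

Let $t_+=t+\ell(s)$. We claim that for all $x$ near $x^*$,

$$|t_+|\le|t|-\tfrac12\|s\|+o(\|f\|^{1/2}). \tag{13}$$

If $x\notin T$, or if $x\in T$ and $a>1$, then $\|s\|=o(\|f\|^{1/2})$ by Lemma 2.1 or (6), and (13) is immediate. If $x\in T$ and $a\le1$, then (6) shows that both $|t|-|t_+|$ and $\|s\|$ have the form

$$\frac{1-a}{\mu}|t|(1+o(1))+O(|t|^\mu).$$

This again gives (13).

Taylor's theorem provides $K_2>0$ with

$$\|F(x_+)\|^{1/2}\le\sqrt\eta\,\|f\|^{1/2}+K_2\|s\| .$$

Let $\nu=1/(2K_2)$ and $\Phi(x)=|\ell(\tilde x)|+\nu\|F(x)\|^{1/2}$. Adding $\nu$ times the last inequality to (13) yields

$$\Phi(x_+)\le\Phi(x)-\nu(1-\sqrt\eta)\|f\|^{1/2}+o(\|f\|^{1/2}).$$

By (4), $\|\tilde x\|\le K\Phi(x)$ and $\Phi(x)\le K\|f\|^{1/\mu}$. Hence there is $\delta>0$ such that, near $x^*$,

$$\Phi(x_+)\le\Phi(x)-\delta\,\Phi(x)^{\mu/2}.$$

If $\rho$ is small, the iterates stay in the region where this holds. For $\mu=2$, $\Phi$ decreases geometrically. For $\mu\ge3$, the quantity $\Phi(x_n)^{1-\mu/2}$ increases by at least $\delta(\mu/2-1)$ at each step until the root is reached. This gives the stated bound. □

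We do not claim that the rate for $\mu\ge3$ is optimal.

## 3 EXAMPLES

### 3.1 The H-equation

The test problem in [16] is the conservative H-equation [3] in $E=L^2[0,1]$:

$$F(H)=H-(1-LH)^{-1}=0,\qquad (Lu)(\xi)=\frac12\int_0^1\frac{\xi\,u(\xi')}{\xi+\xi'}\,d\xi' .$$

Its positive solution $H$ is a simple fold [17], [15]. The derivative $F'(H)=I-H^2L$ is a compact perturbation of the identity, so Assumption 1.1 holds.

**Corollary 3.1.** *For the H-equation, the conclusion of Theorem 2.5 holds whenever $0<\eta_-\le\eta\le3/4$.*

*Proof.* We use the classical identities [3]

$$\int_0^1H=2,\qquad\int_0^1\xi H=\frac2{\sqrt3},\qquad\frac1{H(\xi)}=\frac12\int_0^1\frac{\xi'H(\xi')}{\xi+\xi'}\,d\xi'. \tag{14}$$

The last one shows that $\xi H$ is a null vector of $F'(H)$, and that $1/H$ is a null vector of its adjoint. It also gives $F''(H)(\xi H,\xi H)=-2\xi^2H$. Therefore

$$\kappa=2\|\xi H\|\,\|1/H\|,\qquad\gamma=3\|\xi^2H\|\,\|1/H\| .$$

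Apply Jensen's inequality to the last identity in (14), with the probability measure $\frac12H\,d\xi'$. The result is $H\ge1+\sqrt3\,\xi$. Hence

$$\int_0^1\xi^2H\le\frac2{\sqrt3}-\int_0^1\xi(1-\xi)(1+\sqrt3\,\xi)\,d\xi<0.844 .$$

A second application, with the probability measure $\frac{\sqrt3}2\xi'H\,d\xi'$, gives

$$H(\xi)\le\sqrt3\,\xi+\frac32\int_0^1\xi'^2H\,d\xi'<\sqrt3\,\xi+1.27 .$$

Integrating these bounds, we find

$$\|1/H\|^2<0.367,\qquad\|\xi H\|^2<2.24,\qquad\|\xi^2H\|^2<1.49 .$$

So $\kappa<1.82$ and $\gamma<2.22$. Then $\gamma(\kappa-1)^2/(3\kappa)<0.28<1/3$, and (3) holds for $\eta\le3/4$. □

For the continuous problem in exact arithmetic, the choice $\eta_n=1/4$ in [16] therefore needs neither the cone nor condition (2).

### 3.2 Divergence at an Oblique Fold

In both counterexamples $\psi,e_1,e_2$ is an orthonormal basis of $\mathbb R^3$, $X=\operatorname{span}\{e_1,e_2\}$, and $x^*=0$.

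**Theorem 3.2.** *For every $\kappa>1$ and $\eta\in(0,1)$ there is a quadratic map of $\mathbb R^3$ with a simple fold at $0$ such that $\|P_N\|=\kappa$,*

$$\eta\,\gamma\,(\kappa-1)^2\le(\kappa+3)^2\sqrt{\kappa^2-\eta^2}, \tag{15}$$

*and Algorithm 1.1 with $\eta_n=\eta$ diverges to infinity from some point of every cone $W(\rho,\theta)$.*

*Proof.* Let $\tau=\sqrt{\kappa^2-1}$, and set

$$\phi=\psi+\tau e_1,\quad u=\kappa\sqrt{\eta^{-2}-1}\,e_2,\quad f_0=\phi+u,\quad r_0=\tfrac12(\phi+\kappa\psi).$$

Then $r_0$ is orthogonal to $u$, $\phi-r_0$ and $f_0-r_0$. Also $\|r_0\|<\kappa=\eta\|f_0\|$. Put $a=\ell(r_0)=(1+\kappa)/2$ and $\omega=(1+a)/2>1$, and define

$$y_0=\frac{r_0-af_0}{(\omega-1)^2},\qquad q=f_0-y_0,$$

$$m=\frac u{\|u\|^2}-\frac{\phi-r_0}{\|\phi-r_0\|^2},\qquad z_0=\frac{\ell(m)f_0-m}{\omega+1}.$$

We have $m\perp r_0$, $m\perp f_0$, $\langle m,u\rangle=1$ and $\ell(m)>0$. The vectors $y_0$ and $z_0$ lie in $X$, and neither is orthogonal to $r_0$. So each forms a basis of $X$ together with $u$.

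Define linear maps $J(t):X\to\mathbb R^3$ by

$$J(t)z_0=y_0,\qquad J(t)u=u+t(m-2q),$$

and let

$$F(t\phi+z)=t^2q+J(t)z\qquad(z\in X).$$

This map is quadratic. Its derivative at $0$ has null space $\operatorname{span}\{\phi\}$ and range $X$, and $F''(0)(\phi,\phi)=2q$ with $\ell(q)=1$. So $0$ is a simple fold.

Consider $x(t)=t\phi+t^2z_0$ for $t>0$, and let $A=F'(x(t))$. Then

$$F(x(t))=t^2f_0,\qquad A\phi=2tq,\qquad Az_0=y_0,\qquad Af_0=u+tm .$$

The first GMRES residual has squared norm

$$t^4\Big(\|f_0\|^2-\frac{\|u\|^4}{\|u+tm\|^2}\Big)>t^4\kappa^2,$$

so it fails the termination test.

Next let $s=x(\omega t)-x(t)$. Direct substitution gives

$$s=(\omega-1)\,t\,\big[(1+t\,\ell(m))f_0-Af_0\big],\qquad As=t^2(r_0-f_0).$$

Thus $\mathcal K_2=\operatorname{span}\{f_0,s\}$, and $r_0$ is orthogonal to both $Af_0$ and $As$. So $s$ is the second GMRES iterate. Its residual $t^2r_0$ passes the test. The outer iterates are therefore $x(\omega^nt)$, which diverge. For small $t$, the point $x(t)$ lies in any prescribed cone.

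It remains to bound $\gamma$. We have

$$(\omega-1)^2q=(\omega-1)^2\psi+(\omega^2-\tfrac12)\tau e_1+\omega^2u,$$

and $(\omega-1)^4\le(\omega^2-\frac14)\tau^2$. Hence

$$(\omega-1)^4\gamma^2\le\omega^4(\tau^2+\|u\|^2)=\omega^4(\kappa^2/\eta^2-1).$$

Since $\omega=(\kappa+3)/4$, this is (15). □

So $\kappa=1$ is the only value of $\kappa$ for which some fixed forcing term works at all simple folds.

### 3.3 Failure at Multiplicity Six

**Theorem 3.3.** *For every $\eta\in(0,1)$ there is a map, analytic near $0\in\mathbb R^3$, that satisfies Assumptions 1.1 and 1.2 with $N\perp X$ and $\mu=6$ and has the following property. Algorithm 1.1 with $\eta_n=\eta$ leaves a fixed ball about $0$ from initial iterates arbitrarily near $0$.*

*Proof.* Let $u=\sqrt{\eta^{-2}-1}\,e_1$ and $f_0=\psi+u$, so that $\eta\|f_0\|=1$. Set

$$x(t)=t\psi+t^2u-t^3e_2,\qquad r_0(t)=\frac{\psi+te_2}{1+t^2}.$$

Then $r_0\perp f_0-r_0$, and $\|r_0\|<1$ for $t\neq0$. Define

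$$D_1=x'(t),\qquad D_2=u-(3t+t^3)e_2,\qquad D=D_1+t^3D_2 .$$

Then $x(t+t^3)-x(t)=t^3D$. Let $\alpha=\langle D,\psi+te_2\rangle=1-3t^3+O(t^5)$. We seek matrices $A(t)$ with

$$AD_1=6t^5f_0,\qquad AD_2=r_0-(1+6t^2)f_0,\qquad Af_0=D-\alpha f_0. \tag{16}$$

The vectors $D_1,D_2,e_2$ form a basis, and

$$f_0-D_1-(1-2t)D_2=(3t+O(t^2))\,e_2 .$$

The same combination of the right sides in (16) equals $-te_2+O(t^2)$. So (16) determines $A(t)$ analytically near $t=0$, with

$$A(0)\psi=0,\qquad A(0)u=-u,\qquad A(0)e_2=-e_2/3 .$$

Define

$$F(x(t)+z)=t^6f_0+A(t)z\qquad(z\in X).$$

The first equation in (16) shows that $F'(x(t))=A(t)$. Hence $F'(0)$ has null space $\operatorname{span}\{\psi\}$ and range $X$. Solving $P_XF=0$ gives $z=O(t^6)$, and so $g(t)=t^6+O(t^7)$.

Now take a step from $x(t)$ with $t>0$ small. By (16), $Af_0$ is a nonzero multiple of

$$u-(3t^3+O(t^4))\psi+O(t^2)e_2 .$$

The first GMRES residual therefore has squared norm $t^{12}(1+6t^3+O(t^4))$. This exceeds $\eta^2\|F(x(t))\|^2=t^{12}$, so it fails the test.

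Equations (16) also give

$$\mathcal K_2=\operatorname{span}\{f_0,D\},\qquad A(t^3D)=t^6(r_0-f_0),\qquad r_0\perp Af_0 .$$

So $t^3D$ is the second GMRES iterate, and its residual $t^6r_0$ passes the test. Thus there is $\bar t>0$ such that the algorithm maps $x(t)$ to $x(t+t^3)$ for all $0<t\le\bar t$. Every such orbit leaves the ball of radius $\bar t$. □

The divergent sequences in Theorems 3.2 and 3.3 start on special curves. Whether Algorithm 1.1 converges from almost every nearby point when the hypotheses of § 2 fail is not settled here.
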